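# The degrees of freedom of invariant fitted values

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted value shrinkage is invariant to invertible linear transformations of the design matrix, a property motivated by categorical predictors. We ask how accurate any method with this invariance can be when the predictors take tied values, as categorical, censored and zero-inflated predictors do. For independent predictors, $p/n\to\tau\in(0,1)$, a fixed sparse signal and vanishing noise, we find the exact limit of the smallest normalized same-$X$ risk. It is a minimum over partitions of the active predictors, and it depends on their distributions only through the total masses of their atoms. Fitted value shrinkage attains this limit if and only if some active predictor has no atoms. We construct invariant estimators that approach it in every case. We also show that a minimum entropy basis of the column space recovers each predictor whose atoms have mass greater than $\tau$.

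## 1 Introduction

We will study the estimation of $\mu=X\beta$ in the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),\tag{1}$$
where $X=(1_n,X_1,\dots,X_q)\in\mathbb R^{n\times p}$ and the block $X_j$ encodes the $j$th predictor. Call an estimator *invariant* if $\hat\mu(XT,Y)=\hat\mu(X,Y)$ for every invertible $T$. Equivalently, it depends on $X$ only through the column space $V$.

Ham and Rothman (2024) argue for invariance because a fit should not depend on how categorical predictors are coded. They propose fitted value shrinkage, $\gamma P_XY+(1-\gamma)\bar Y1_n$, where $P_X$ projects onto $V$. In their simulations with sparse coefficients, the lasso wins in the original coding and loses after a rotation.

This suggests that an invariant method cannot benefit from sparsity. However, a categorical predictor has many equal entries, and vectors with many equal entries remain in $V$ after any recoding. So the predictors that motivate invariance may also be the ones for which it costs least. We determine how much these ties are worth.

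Let $S$ be the set of predictors with nonzero coefficients, and let $a_j$ be the total mass of the atoms of predictor $j$. Thus $a_j=1$ for a factor, $a_j=0$ for a continuous measurement, and $0<a_j<1$ for a zero-inflated one. Under the assumptions of Section 3, we prove that the smallest value of $\mathbb E\|\hat\mu-\mu\|^2/(n\sigma^2)$ over invariant estimators converges, as $p/n\to\tau$ and $\sigma\to0$, to
$$\kappa=\min_{\pi}\ \sum_{B\in\pi}\Big(\tau-\prod_{j\in B}a_j\Big)_+,\tag{2}$$
where $\pi$ ranges over the partitions of $S$. In this sense invariance costs $n\kappa$ degrees of freedom, where least squares spends $n\tau$.

To interpret (2), consider the contribution $\sum_{j\in B}X_j\beta_j$ of a group $B$. It takes finitely many values on a fraction $a_B=\prod_{j\in B}a_j$ of the rows. These ties confine it to a subspace of $V$ of dimension about $(p-na_B)_+$. Merging two groups saves one copy of $p$ but loses ties. Our result says that the best grouping can be exploited although the tied rows are unknown, and that no invariant method does better.

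## 2 Invariant methods that use ties

### 2.1 Method description

Our first method chooses a coding using $V$ alone. For $v\in\mathbb R^n$, let $\Pi(v)$ be the partition of the rows into classes on which $v$ is constant, with distinct values on distinct classes. Define
$$H(v)=H(\Pi(v))=-\sum_{G\in\Pi(v)}\frac{|G|}n\log\frac{|G|}n .$$
A *minimum entropy basis* is a basis $1_n,v_1,v_2,\dots$ of $V$ that minimizes $\sum_lH(v_l)$. Any regression method becomes invariant when it is applied in such a basis.

In particular, let $P_m$ project onto the span of $1_n$ and $\{v_l:l\in m\}$, and let $\hat\sigma^2=\|Y-P_XY\|^2/(n-p)$. We define
$$\hat\mu_{\rm ent}=P_{\hat m}Y,\qquad \hat m\in\arg\min_m\big\{\|Y-P_mY\|^2+16\hat\sigma^2|m|\log p\big\}.\tag{3}$$

Our second method also uses $Y$ to locate ties. Its tuning parameters are an integer $N$ and $\delta\in(0,1)$. Let $I$ consist of the first $\lceil(1-1/N)n\rceil$ rows, where $|I|>p$, and let $\|v\|_I$ be the norm of $v$ on these rows. Let $\hat\sigma_I^2$ be the residual sum of squares from the least-squares fit to these rows, divided by $|I|-p$.

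A *pattern* is a map $\lambda:I\to\{0,\dots,N\}$. Its classes are the nonempty sets among $\lambda^{-1}(1),\dots,\lambda^{-1}(N)$. Let $V_\lambda$ consist of the vectors of $V$ that are constant on each class. A *model* is a list $\Lambda=(\lambda_1,\dots,\lambda_k)$ with $k\le N$. It has the subspace $E_\Lambda=\sum_lV_{\lambda_l}$ and the set of decompositions
$$\mathcal D_\Lambda=\Big\{(v_l)\in\prod_lV_{\lambda_l}:\ \Big\|Y-\sum_lv_l\Big\|_I\le2\hat\sigma_I\sqrt n,\ \ \max_l\|v_l\|_I\le N\sqrt n\Big\}.$$
We *accept* $\Lambda$ if condition (i) below holds and some point of $\mathcal D_\Lambda$ satisfies (ii) and (iii) for every $l$.

- (i) $\mathcal D_\Lambda$ contains a $\delta^2\sqrt n$-net of at most $e^n$ points for the distance $\max_l\|v_l-\tilde v_l\|_I$.
- (ii) At least $n/N^2$ entries of $v_l$ outside $I$ share one value.
- (iii) For at most $n/N^2$ rows $i\in I$, the $i$th entry of $v_l$ is within $2\sqrt\delta$ of the value of $v_l$ on a class of $\lambda_l$ that does not contain $i$.

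So the decomposition must be nearly determined, its ties must recur in new rows, and its classes must be well separated. The estimator is
$$\hat\mu_{N,\delta}=P_{\hat E}Y,\qquad \hat E\in\arg\min_E\big\{\|Y-P_EY\|^2+2\hat\sigma_I^2\dim E\big\},\tag{4}$$
where $E$ ranges over $V$ and the subspaces of the accepted models.

Both estimators are invariant, and neither uses $\beta$, $\sigma$ or the distributions of the predictors. The definitions are semialgebraic, so the minimizers can be chosen as Borel functions of $V$ and $Y$, with the basis depending on $V$ only.

### 2.2 Related work

Ng (2004) and Warmuth et al. (2024) show that rotation invariant algorithms learn sparse targets poorly when the inputs are rotationally symmetric. Dicker (2012) studies orthogonally equivariant estimators with Gaussian designs. Those arguments use a symmetry of the design that tied predictors do not have.

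Recovering a matrix from its column space is a form of dictionary learning. For random sign matrices, identifiability follows from Odlyzko (1988) and Kahn, Komlós and Szemerédi (1995). Spielman, Wang and Wright (2012) treat sparse random matrices with $n\ge Cp\log p$. For Bernoulli–Gaussian entries, the threshold $\tau=a_j$ is the counting bound in the replica analysis of Kabashima et al. (2016), so its location is not new. Proposition 4 proves recovery above it, predictor by predictor, in designs that mix types. Separating sources by minimizing entropy goes back to Donoho (1981) and Comon (1994).

Our main result concerns the risk when recovery fails. Its closest precedent is the theorem of Wu and Verdú (2011) that the low-noise Bayes risk for a scalar, divided by $\sigma^2$, tends to the mass of its absolutely continuous part. This corresponds to $V=\mathbb R^n$ and agrees with the value $1-a_S$ of (2) at $\tau=1$.

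The partitions in (2) come from a formula of Brakensiek, Gopi and Makam (2023) in coding theory. We turn it into an eigenvalue bound using Mai, Speicher and Yin (2023), by a comparison in the spirit of Arizmendi et al. (2024). We also use the van Trees argument (Gill and Levit, 1995), the distinction between compressible and incompressible vectors (Rudelson and Vershynin, 2008), and the criterion of Mallows (1973).

## 3 The smallest risk of an invariant method

We assume throughout that $p/n\to\tau\in(0,1)$ and that $X$ is independent of $\varepsilon$. The rows of $X$ are independent copies of $(1,\xi_1',\dots,\xi_q')$, where the $\xi_j$ are independent and their laws belong to a fixed finite list. Each has one of two types.

- **Discrete.** $\xi_j$ is a finitely supported random vector, and $a_j=1$. It can encode a factor, or several dependent factors with any of their interactions.
- **Mixed.** $\xi_j$ is a scalar with a finite fourth moment. It has finitely many atoms, of total mass $a_j\in[0,1)$. The rest of its law has a density that is continuous almost everywhere.

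We standardize each $\xi_j$ to have mean zero and identity covariance matrix.

In this section the signal is fixed: $\mu=\beta_01_n+\sum_{j\in S}X_j\beta_j$ with $S=\{1,\dots,s\}$, $s\ge1$, and $\beta_j\neq0$ for $j\in S$. The coefficients and the laws of $\xi_1,\dots,\xi_s$ do not depend on $n$. Define
$$R_n^*=\inf_{\hat\mu\ \rm invariant}\mathbb E\|\hat\mu-\mu\|^2,$$
where the expectation is over $X$ and $\varepsilon$. The infimum includes estimators that know $\beta$, $\sigma$ and all the laws.

**Proposition 1.** *If $\sigma=\sigma_n\to0$, then $\liminf_nR_n^*/(n\sigma^2)\ge\kappa$. If $\sigma$ is fixed and $\min_{j\in S}a_j<\tau$, then $\liminf_nR_n^*/n>0$.*

The proof is in Section A.1 of the Supplementary material. The estimators in (4) approach this bound without that knowledge.

**Proposition 2.** *If $\sigma=\sigma_n\to0$, at any rate, then*
$$\limsup_{N\to\infty}\ \limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \frac{\mathbb E\|\hat\mu_{N,\delta}-\mu\|^2}{n\sigma^2}\le\kappa .$$
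*Consequently $R_n^*/(n\sigma^2)\to\kappa$.*

The proof is in Section A.2. The inactive predictors affect the limit only through their number of columns.

Given $X$, fitted value shrinkage with the optimal tuning parameter $\gamma_{\rm opt}$ of Ham and Rothman (2024) has risk $\sigma^2\{1+(\operatorname{rank}X-1)\gamma_{\rm opt}\}$. In our limit $\gamma_{\rm opt}\to_P1$, so its normalized risk tends to $\tau$. By (2), $\kappa=\tau$ if and only if $a_j=0$ for some $j\in S$. Thus one active predictor without atoms makes their method asymptotically optimal among all invariant methods. Otherwise it is strictly suboptimal.

Only $s$ partitions need to be compared in (2).

**Proposition 3.** *If $a_1\le\dots\le a_s$, then*
$$\kappa=\min_{1\le k\le s}\Big\{(\tau-a_1\cdots a_k)_++\sum_{j>k}(\tau-a_j)_+\Big\}.$$

The proof is in Section A.3. The predictors with the fewest ties are fitted jointly, and the others separately. For example, take two active predictors that are each zero with probability $1/2$ and otherwise continuous. There are two transitions:
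$$\kappa=\begin{cases}0&\text{if }\tau\le1/2,\\ 2\tau-1&\text{if }1/2\le\tau\le3/4,\\ \tau-1/4&\text{if }3/4\le\tau<1.\end{cases}$$

## 4 Recovery of the coding

When $a_j>\tau$, the response is not needed to find predictor $j$. Let $W_j$ be the column space of $(1_n,X_j)$.

**Proposition 4.** *There is $c>0$ such that the following holds with probability at least $1-e^{-cn}$ for large $n$. For every minimum entropy basis and every $j$ with $a_j>\tau$, the space $W_j$ is spanned by the basis vectors that lie in it.*

The proof is in Section A.4. Every discrete predictor is recovered for every $\tau<1$, whatever the types of the others. If all predictors are scalar with $a_j>\tau$, the standardized basis is the standardized design up to order and signs. The standardized lasso in this basis is then invariant, and with probability at least $1-e^{-cn}$ it has the same fitted values as in the original coding.

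**Proposition 5.** *There is a constant $C$ such that, for large $n$, every $\sigma>0$ and every $\beta$ whose active set $S$ is contained in $\{j:a_j>\tau\}$,*
$$\mathbb E\|\hat\mu_{\rm ent}-\mu\|^2\le C\sigma^2(1+|S|)\log p .$$

The proof is in Section A.5. Together with Proposition 1, this gives a transition at every fixed noise level. For a fixed signal, $R_n^*=O(\log n)$ if $\tau<\min_{j\in S}a_j$, and $R_n^*\asymp n$ if $\tau>\min_{j\in S}a_j$.

## 5 Discussion

For a sparse signal carried by factors, an invariant method can have the same order of risk as subset selection in the correct coding. For a strong signal with a continuous component, no invariant method improves asymptotically on fitted value shrinkage. Formula (2) gives the cases in between.

Our estimators require exhaustive searches, and we do not know whether polynomial-time methods can match them. We have not found the exact risk at a fixed noise level when $\tau\ge\min_{j\in S}a_j$. Our independence assumption also excludes interactions between a factor and a continuous predictor.

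# Supplementary material

## A Technical details

Let $L$ bound the dimension and the number of atoms of every law in the list. Positive constants $c,C$ do not depend on $n$ or $\sigma$ and may change between uses. "With high probability" means with probability tending to one.

Let $A_j$ be the set of rows where predictor $j$ falls on an atom, and let $A_B=\bigcap_{j\in B}A_j$. Let $Z$ consist of the inactive blocks of $X$, without the intercept. For a set of rows $A$, let $U(A)$ be the space of vectors in the column space of $Z$ that vanish on $A$.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $I$ be a nonrandom set of rows with $|I|/n\to\theta>\tau$. With high probability, $c\sqrt n\|b\|\le\|Xb\|_I\le\|Xb\|\le C\sqrt n\|b\|$ for all $b$.*

*Proof.* Apart from the intercept, $X$ splits into a bounded number of submatrices, each with iid centered entries and finite fourth moments. Each has norm at most $C\sqrt n$ with high probability (Yin, Bai and Krishnaiah, 1988).

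For the lower bound, multiply the rows by independent random signs, which preserves their Gram matrix. A row $x$ is then centered and isotropic. Independence of the blocks gives $\mathbb E(x'u)^4\le C\|u\|^4$ and $\operatorname{var}(x'Mx)\le C\operatorname{tr}(MM')$.

Theorem 1.5 of Chafaï and Tikhomirov (2018) applies to iid centered isotropic rows under two conditions. The squared marginals must be uniformly integrable, and $P\{\|Qx\|^2\ge(1+f(k))k\}\le g(k)$ must hold for all projections $Q$ of rank $k$, with $f,g\to0$. Both conditions follow from the preceding bounds.

The theorem gives $\liminf\mathbb E\lambda\ge1$, where $\lambda$ is the least eigenvalue of the Gram matrix of the rows in $I$, divided by $(\sqrt{|I|}-\sqrt p)^2$. The variance bound also gives the Marchenko–Pastur law (Bai and Zhou, 2008), so $\lambda\le1+o_P(1)$. The intercept column shows that $\lambda$ is bounded. Hence $\lambda\to_P1$. ∎

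The next lemma is used for both bounds on $R_n^*$. It relies on three published results.

- **(F1)** Let $z$ be a generic real matrix with $k$ columns, and let $D_1,\dots,D_s$ be sets of at most $k$ rows. The spans of these sets of rows intersect in dimension $k-\min_\pi\sum_{B\in\pi}(k-|\bigcap_{j\in B}D_j|)$ (Brakensiek, Gopi and Makam, 2023, Theorem 1.15).
- **(F2)** Independent $m\times m$ matrices with iid $N(0,1/m)$ entries converge in expected $*$-moments to free circular elements (Voiculescu, 1991; Dykema, 1993).
- **(F3)** A matrix of noncommutative polynomials, evaluated at free circular elements, has von Neumann rank equal to its inner rank (Mai, Speicher and Yin, 2023, Theorem 1.1 and the discussion after it).

The inner rank is the least inner dimension of a factorization into two polynomial matrices. It is therefore at least the rank at any scalar substitution.

**Lemma 2.** *Let $D_1,\dots,D_s$ be sets of rows, independent of $Z$, with $|\bigcap_{j\in B}D_j|/n\to_P\alpha_B$ for every nonempty $B$. Let $P_j$ project onto $U(D_j)$, and put $\kappa_\alpha=\min_\pi\sum_{B\in\pi}(\tau-\alpha_B)_+$. For every $\eta>0$ there is $c_\eta>0$ such that, with high probability, $\sum_jP_j$ has at least $(\kappa_\alpha-\eta)n$ eigenvalues greater than $c_\eta$.*

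*Proof.* Deleting an index with $\alpha_{\{j\}}\ge\tau$ can only decrease $\sum_jP_j$. It leaves $\kappa_\alpha$ unchanged, because the singleton $\{j\}$ costs nothing and removing $j$ from a group does not increase that group's cost. So assume that $\alpha_{\{j\}}<\tau$ for all $j$, and condition on the sets.

*Step 1: linearization.* Let $\mathbb R^D$ denote the vectors supported on $D$. Define
$$\mathcal T(Z):(u,w_1,\dots,w_s)\mapsto\big(Z'(u-w_j)\big)_{j\le s}\quad\text{on }\mathbb R^n\times\prod_j\mathbb R^{D_j},$$
and for $h>0$ put
$$F_h=n^{-1}\operatorname{tr}\big\{h^2(h^2+\mathcal T'\mathcal T/n)^{-1}\big\}.$$
Since $U(D_j)^\perp=\ker Z'+\mathbb R^{D_j}$, there are linear maps $u\mapsto w_j(u)\in\mathbb R^{D_j}$ with $Z'(u-w_j(u))=Z'P_ju$.

Suppose that $u$ lies in the span of the eigenvectors of $\sum_jP_j$ with eigenvalues at most $c_\eta$. Then $\|\mathcal T(u,w(u))\|^2\le c_\eta\|Z\|^2\|u\|^2$. By Lemma 1, we can choose $c_\eta$ so that $c_\eta\|Z\|^2\le h^4n$ with high probability. The min-max principle then bounds the number of these eigenvalues by $(1+h^2)nF_h$.

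Changing one row of $Z$ changes $\mathcal T$ by a matrix of bounded rank, and so changes $nF_h$ by $O(1)$. By the Efron–Stein inequality, $\operatorname{var}F_h=O(1/n)$. It therefore suffices to prove
$$\limsup_{h\to0}\ \limsup_{n\to\infty}\ \mathbb EF_h\le1-\kappa_\alpha.\tag{5}$$

*Step 2: reduction to Gaussian entries.* Let $\mathcal H$ be the symmetric matrix with off-diagonal blocks $\mathcal T/\sqrt n$ and $\mathcal T'/\sqrt n$. Up to an additive constant, $2nF_h=h\operatorname{Im}\operatorname{tr}(\mathcal H-ih)^{-1}$. Each entry of $Z$ enters $\mathcal H$ through a matrix of bounded rank and norm $O(n^{-1/2})$. Hence all third partial derivatives of $F_h$ are $O(n^{-5/2})$ for fixed $h$.

As in Chatterjee (2006), replace the $O(n^2)$ independent predictor values by standard Gaussian vectors, one at a time. The first two moments agree, so $\mathbb EF_h$ changes by $O(n^{-1/2})$ in total.

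*Step 3: a finite template.* Fix a large integer $M$ and let $m=\lfloor n/M\rfloor$. Each of the $2^s$ cells of the Venn diagram of the $D_j$ has a limiting proportion $\varpi$. From that cell take $(\lceil\varpi M\rceil-1)_+$ disjoint bundles of $m$ rows, which is possible with high probability. This gives $n_0$ bundles, with $M-2^s\le n_0\le M$. Also take $k=\lceil\tau M\rceil-1$ bundles of $m$ columns.

Let $D_j^0$ be the set of row bundles inside $D_j$. Then $|\bigcap_{j\in B}D_j^0|\le\alpha_BM$, and $|D_j^0|\le k\le n_0$ for large $M$. Define $\mathcal T_0(z)$ as in Step 1 for an $n_0\times k$ matrix $z$ and the sets $D_j^0$.

For generic $z$, a vector $u$ extends to an element of $\ker\mathcal T_0(z)$ exactly when $z'u$ lies in the span of the rows in $D_j^0$ for every $j$. The extension is unique. By (F1),
$$\dim\ker\mathcal T_0(z)=n_0-\min_\pi\sum_{B\in\pi}\Big(k-\Big|\bigcap_{j\in B}D_j^0\Big|\Big)\le(1-\kappa_\alpha)M+s.$$
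By (F3), the same bound holds for the von Neumann dimension of the kernel when the entries of $z$ are free circular elements.

Substituting the $m\times m$ blocks of $Z$ into $\mathcal T_0$ gives a submatrix of $\mathcal T(Z)$ that omits at most $(s+1)(n-n_0m)$ columns. Restoring a row cannot increase $nF_h$, and restoring a column increases it by at most one. Now apply (F2) and let $h\to0$, so that $h^2/(h^2+x)$ decreases to $1(x=0)$. The left side of (5) is at most
$$1-\kappa_\alpha+\{s+(s+1)2^s\}/M.$$
Letting $M\to\infty$ proves (5). ∎

*Proof of Proposition 1.* We may assume that some active predictor is mixed. Fix $\eta\in(0,1)$. For each mixed $j\in S$, let $f_j$ be the probability density of its continuous part.

The function $\sqrt{f_j}$ agrees almost everywhere with its lower semicontinuous envelope, so it can be approximated from below by smooth compactly supported functions. Thus $f_j\ge(1-\eta)g_j$ for a density $g_j$ that is the square of such a function. Let $J<\infty$ bound the Fisher informations of the $g_j$.

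Generate each entry of $X_j$ from $g_j$ with probability $(1-a_j)(1-\eta)$, and otherwise from the remaining part of its law. Let $D_j$ be the set of rows not generated from $g_j$. For discrete $j$, let $D_j$ contain all rows, so that $P_j=0$. Condition on $Z$, on the sets $D_j$, and on the entries of each $X_j$ in $D_j$. The sums below run over the mixed $j\in S$.

Let $\zeta_j$ have entries $(g_j'/g_j)(X_{ij})$ outside $D_j$ and zeros in $D_j$. For $v\in U(D_j)$, move $X_j$ along $v$ while holding $Y$ fixed. The derivative of the conditional joint log density is $v'(\zeta_j+\beta_j\varepsilon/\sigma^2)$. This motion preserves $V$, so an invariant $\hat\mu$ stays constant, while $\mu$ has derivative $\beta_jv$.

We may assume that $\hat\mu$ has finite risk. Integration by parts along these lines gives
$$\mathbb E\big\{(\hat\mu-\mu)(\zeta_j+\beta_j\varepsilon/\sigma^2)'\big\}P_j=\beta_jP_j .$$
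Put $\Gamma=\sum_j\beta_j^2P_j$ and $\Psi=\sum_j\beta_jP_j\zeta_j+\Gamma\varepsilon/\sigma^2$. The $\zeta_j$ and $\varepsilon$ are independent and centered, so
$$\mathbb E\{(\hat\mu-\mu)\Psi'\}=\Gamma,\qquad\mathbb E\Psi\Psi'\preceq J\Gamma+\Gamma^2/\sigma^2 .$$
Expanding $\mathbb E\|\hat\mu-\mu-(J+\Gamma/\sigma^2)^{-1}\Psi\|^2\ge0$ shows that the conditional risk is at least $\sigma^2\operatorname{tr}\{\Gamma(\Gamma+J\sigma^2)^{-1}\}$.

Apply Lemma 2 with $\alpha_B=\prod_{j\in B}\{a_j+\eta(1-a_j)\}$. With $c=c_\eta\min_j\beta_j^2$, we obtain
$$\frac{R_n^*}{n\sigma^2}\ge\{\kappa_\alpha-\eta-o(1)\}\,\frac c{c+J\sigma^2}.$$
As $\eta\to0$, $\kappa_\alpha\to\kappa$. Also, $\kappa>0$ when $a_j<\tau$ for some $j\in S$. Both assertions follow. ∎

### A.2 Proof of Proposition 2

Let $x_i$ be row $i$ of $X$ without its leading one. The following is a version of a lemma of Odlyzko (1988).

**Lemma 3.** *There is $\rho<1$ such that $P(x_i-y\perp K)\le\rho^{\dim K}$ for every vector $y$ and every subspace $K$.*

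*Proof.* Choose $\rho<1$ with $P(\xi_j'b_j=z)\le\rho^L$ for all $j$, $z$ and $b_j\ne0$. For at least $\dim K/L$ indices $j$, the space $K$ contains a vector whose last nonzero block is the $j$th. Reveal the predictors in order. Each such index contributes a factor of at most $\rho^L$. ∎

*Proof of Proposition 2.* Take $N$ large, then $\delta$ small, then $n$ large. Constants $C_N$ may depend on $N$ but not on $\delta$. We use the event of Lemma 1, on which $\|\cdot\|_I$ and $\|\cdot\|$ are equivalent norms on $V$.

*Step 1: accepted components have nearly sparse coefficients.* Condition on the data in the rows $I$, and suppose that they satisfy the lower bound of Lemma 1. In terms of coefficient vectors, each $\mathcal D_\Lambda$ is determined by these data. There are at most $e^{C_Nn}$ models. The nets in (i) therefore give a set $\mathcal N$ of at most $e^{C_Nn}$ coefficient vectors, of norm at most $C_N$, that is independent of the other rows.

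Suppose that a component $v=Xb$ in an accepted model satisfies (ii). Some $\tilde b\in\mathcal N$ has $\|v-X\tilde b\|\le C_N\delta^2\sqrt n$. At most $C_N\delta^2n$ entries of this difference exceed $\delta$ in absolute value. So at least $n/(2N^2)$ entries of $X\tilde b$ outside $I$ lie within $2\delta$ of one another.

For nonrandom $b$, let $Q(b)=\sup_zP\{|(Xb)_1-z|\le2\delta\}$. If $Q(\tilde b)\le\omega$, the clustering just described has conditional probability at most $2^n\omega^{n/(2N^2)-1}$. Choose $\omega=\omega(N)$ small and take a union bound over $\mathcal N$. With high probability, every $\tilde b$ arising in this way has $Q(\tilde b)>\omega$.

Delete from $\tilde b$ its intercept and its $\lceil\delta^{-2}\rceil$ largest blocks, and let $\vartheta$ be the norm of the remainder. Each remaining block has norm at most $C_N\delta$. The Berry–Esseen inequality for these blocks gives $Q(\tilde b)\le C_N\delta/\vartheta$. Hence $\vartheta\le C_N\delta$.

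It follows that
$$\|v-Xb^\circ\|\le C_N\delta\sqrt n\tag{6}$$
for some $b^\circ$ in a fixed $\delta$-net of the vectors that have norm at most $C_N$ and at most $\lceil\delta^{-2}\rceil$ nonzero predictor blocks. The size of this net is polynomial in $n$.

*Step 2: few models can be accepted.* Suppose that $v$ also satisfies (iii) for its pattern $\lambda$. The values of $v$ on the classes are bounded by $N\sqrt n$. Round them to the nearest points $z_l$ of $\sqrt\delta\,\mathbb Z$. Give row $i$ the least label $l$ for which $|(Xb^\circ)_i-z_l|\le\sqrt\delta$, or label $0$ if there is none. Given $X$, only polynomially many patterns arise in this way.

The new pattern agrees with $\lambda$ unless the row is counted in (iii) or $|v_i-(Xb^\circ)_i|>\sqrt\delta/2$. By (6), there are at most $n/N^2+C_N\delta n\le2n/N^2$ such rows. A Hamming ball of that radius contains at most $\exp(Cn\log N/N^2)$ patterns.

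A model has at most $N$ patterns. So with high probability, every candidate in (4) belongs to a family $\mathcal F$ of subspaces that depends only on $X$ and satisfies
$$\log|\mathcal F|\le C\nu^2n,\qquad\nu^2=(\log N)/N,\tag{7}$$
where $C$ does not depend on $N$.

*Step 3: a good model is accepted.* We show that, with high probability, some candidate $E^*$ contains $\mu$ and has dimension at most $(\kappa+s/N)n+o(n)$. If $a_j=0$ for some $j\in S$, take $E^*=V$.

Otherwise, put $\theta=1-1/N$ and let $\pi$ minimize $\sum_{B\in\pi}(\tau-\theta a_B)_+$. The minimum $\kappa_\theta$ is at most $\kappa+s/N$. Let $\mu_B=\sum_{j\in B}X_j\beta_j$, adding the intercept to one group. Let $\lambda_B$ label the rows of $A_B\cap I$ by the value of $\mu_B$ and give the other rows label $0$. Put $\Lambda=(\lambda_B)_{B\in\pi}$ and $E^*=E_\Lambda$.

An entry of $\mu_B$ has finitely many possible values on $A_B$, a set with positive limiting proportion. Outside $A_B$ its law has no atoms. By the law of large numbers, with high probability $(\mu_B)$ lies in $\mathcal D_\Lambda$ and satisfies (ii) and (iii).

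The set $A_B\cap I$ is independent of $Z$. Reveal the corresponding rows of $Z$ in turn. By Lemma 3, with high probability each one increases the rank until the null space has dimension below $\sqrt n$. The dimension of $V_{\lambda_B}$ is at most $N+p$ minus this rank. Therefore
$$\sum_{B\in\pi}\dim V_{\lambda_B}\le\kappa_\theta n+o(n).\tag{8}$$

It remains to check (i). Let $\Sigma:\prod_BV_{\lambda_B}\to\mathbb R^n$ be the summation map, and let $P_j$ project onto $U(A_j\cap I)$. This space lies in $V_{\lambda_B}$ when $j\in B$, so
$$\Sigma\Sigma'=\sum_{B\in\pi}P_{V_{\lambda_B}}\succeq s^{-1}\sum_{j\in S}P_j .$$
Apply Lemma 2 with $\alpha_B=\theta a_B$ and compare with (8). With high probability, $\Sigma'\Sigma\succeq c_\eta/s$ on the orthogonal complement of a spectral subspace $K_0$ of dimension at most $2\eta n$.

The difference $d$ of two points of $\mathcal D_\Lambda$ satisfies $\|\Sigma d\|\le C_N\hat\sigma_I\sqrt n$. Since $\sigma\to0$, the projection of $\mathcal D_\Lambda$ onto $K_0^\perp$ has diameter $o_P(\sqrt n)$. Its projection onto $K_0$ lies in a ball of radius $C_N\sqrt n$. Thus $\mathcal D_\Lambda$ is covered by $(C_N/\delta^2)^{2\eta n}$ sets of diameter $\delta^2\sqrt n$. For small $\eta=\eta(N,\delta)$ this number is at most $e^n$, which proves (i).

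*Step 4: selection.* For $E\in\mathcal F$, let $b_E=\mu-P_E\mu$. The loss of $P_EY$ is $\ell_E=\|b_E\|^2+\|P_E\varepsilon\|^2$. The criterion in (4) equals
$$\|\varepsilon\|^2+\ell_E+2b_E'\varepsilon+2\big(\hat\sigma_I^2\dim E-\|P_E\varepsilon\|^2\big).$$
Condition on $X$. Gaussian and chi-squared tail bounds, together with (7), show that with high probability all $E\in\mathcal F$ satisfy
$$|b_E'\varepsilon|\le C\nu\sigma\sqrt n\|b_E\|,\qquad\big|\|P_E\varepsilon\|^2-\sigma^2\dim E\big|\le C\nu n\sigma^2 .$$
Also $\hat\sigma_I^2/\sigma^2\to_P1$. So the criterion differs from $\|\varepsilon\|^2+\ell_E$ by at most $C\nu(\ell_E+n\sigma^2)$. Comparing $\hat E$ with $E^*$ gives, with high probability,
$$\ell_{\hat E}\le(\kappa+s/N+C\nu)\,n\sigma^2 .$$
Comparing $\hat E$ with $V$ shows that $\ell_{\hat E}\le C_N\|\varepsilon\|^2$ always. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(n\sigma^2)$ to the risk. Finally, $\nu\to0$ as $N\to\infty$. The limit of $R_n^*/(n\sigma^2)$ now follows from Proposition 1. ∎

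### A.3 Proof of Proposition 3

Each expression in the minimum is the cost of a partition. As in Lemma 2, indices with $a_j\ge\tau$ may be made singletons. For the other indices, fix the number of groups, so that the task is to maximize $\sum_Ba_B$.

Let $x$ be the smallest group product. Suppose that another group has at least two members and product $yz$, where $z$ is the mass of one member. Moving that member to the first group increases the sum by $(y-x)(1-z)\ge0$. So all groups but one may be taken to be singletons.

Suppose that the remaining group has product $xy$, where $y$ is the mass of one member, and that a singleton has mass $z<y$. Exchanging the two increases the sum by $(y-z)(1-x)\ge0$. So the remaining group may be taken to be $\{1,\dots,k\}$. ∎

### A.4 Proof of Proposition 4

Choose $\eta>0$ so that $a>\tau+5\eta$ for every atomic mass $a>\tau$ in the list. For a partition $\Pi$ of $m$ rows, let $t(\Pi)=m-|\Pi|$ be its number of ties. At most one class contains more than half of the rows, so for $m\ge4$,
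$$H(\Pi)\ge(|\Pi|-1)(\log m)/m.\tag{9}$$
Outside an event of exponentially small probability, $|A_j|\ge(a_j-\eta)n$ and $|A_j\setminus A_k|\ge a_j(1-a_k)n/2$ for all $j\ne k$. We also have
$$H(w)\le(1-|A_j|/n)\log n+\log(L+1)\qquad\text{for }w\in W_j.\tag{10}$$

**Lemma 4.** *Outside an event of exponentially small probability, the following holds for all $v=\sum_{j\in B}X_jb_j$ with $|B|\ge2$ and every $b_j\ne0$. If $t(\Pi(v))>p+\eta n$, then $H(v)>H(X_jb_j)$ for every $j\in B$.*

*Proof.* Fix a partition $\Pi$ and an order of the rows. For each row $i$ that is not first in its class, impose the equation $(x_i-x_{i'})'b=0$, where $i'$ is the first row of that class. These $t(\Pi)$ equations define a decreasing sequence of subspaces ending in a space $K(\Pi)$. The subspace before row $i$ depends only on earlier rows. Call an equation *idle* if it does not lower the dimension.

*Step 1: a bound for all partitions.* With probability at least $1-e^{-n}$, every partition satisfies
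$$\dim K(\Pi)\le\max\{\sqrt n,\ p-t(\Pi)+\eta n\}.\tag{11}$$
A violation requires $\eta n$ idle equations, each imposed on a space of dimension above $\sqrt n$. By Lemma 3 and a union bound over partitions and sets of equations, this has probability at most $n^n2^n\rho^{\eta n^{3/2}}$.

*Step 2: nearly all ties come from atoms.* Let $\Pi=\Pi(v)$, and obtain $\Pi'$ by making each row outside $A_B$ a singleton. Order the rows with $A_B$ first, so that the equations of $\Pi'$ come first.

In each later row, some $j\in B$ takes a value that is not an atom. The current subspace contains $b$, whose $j$th coordinate is nonzero. For any fixed order and partition, the event that these two conditions hold and the equation is idle has probability zero. There are finitely many orders and partitions. So almost surely, for all $v$,
$$t(\Pi)-t(\Pi')\le\dim K(\Pi').$$
Apply (11) to $\Pi'$. Since $t(\Pi)>p+\eta n$, we must have $t(\Pi)-t(\Pi')\le\sqrt n$. Splitting off one singleton changes entropy by at most $(1+\log n)/n$. Hence, uniformly in $v$,
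$$|A_B|\ge t(\Pi')\ge p+\eta n/2,\qquad H(v)\ge H(\Pi')-o(1).\tag{12}$$

*Step 3: another predictor is mixed.* Fix $j\in B$. Then $a_j>0$ by (12). If another $k\in B$ is mixed, then $|A_j|-|A_B|\ge|A_j\setminus A_k|\ge cn$. Since $H(\Pi')\ge(1-|A_B|/n)\log n$, the conclusion follows from (10) and (12).

*Step 4: all other predictors in $B$ are discrete.* Now $A_B=A_j$. Let $H_j$ denote entropy computed on the rows $A_j$. By the chain rule,
$$H(\Pi')-H(X_jb_j)\ge\frac{|A_j|}n\{H_j(v)-H_j(X_jb_j)\}.$$
It suffices to bound the term in braces below by a positive constant. Condition on a set $A_j$ of size at least $p+\eta n/2$. On these rows, predictor $j$ and the discrete predictors are independent and finitely valued, and the rows are iid. Let $M$ be a large constant.

First suppose that $|B|>M$. We show that $H_j(v)>h_0=1+\log L$, which is enough because $H_j(X_jb_j)\le\log L$. Counting class sizes and bounding multinomial coefficients shows that at most $2^ne^{h_0n}$ partitions of $A_j$ have entropy at most $h_0$. By (9), each has at least $p+\eta n/4$ ties. So at least $\eta n/4$ of its equations are idle, where we use only the coordinates of predictor $j$ and the discrete predictors.

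The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds the largest atom of a sum of $M$ independent variables by $C/\sqrt M$ when their own largest atoms are bounded away from one. Thus an equation is idle with conditional probability at most $C/\sqrt M$ whenever the current subspace contains a vector with more than $M$ nonzero blocks. The failure probability is at most
$$4^ne^{h_0n}(C/\sqrt M)^{\eta n/4},$$
which is below $e^{-n}$ for large $M$.

Now suppose that $|B|\le M$. The law of an entry of $v$ is a mixture of at least two distinct translates of the law of an entry of $X_jb_j$. By strict concavity it has greater entropy. Both entries are functions of a random element of an alphabet of size at most $L^M$. Only finitely many laws and partitions of these alphabets occur, so the entropy gap is bounded below. Hoeffding's inequality and a union bound over the polynomially many sets $B$ preserve half of this gap for the empirical laws, with exponentially small failure probability.

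A union bound over $j$ completes the proof. ∎

*Proof of Proposition 4.* Each $(1_n,X_j)$ has full column rank outside an event of exponentially small probability. Lemma 4 then shows that $X$ has full column rank, since a constant vector has entropy zero.

Put $h^*=(1-\tau-3\eta)\log n$. By (10), every vector of $W_j$ has entropy at most $h^*$ when $a_j>\tau$. By (9), every vector of entropy at most $h^*$ has more than $p+\eta n$ ties.

Fix a minimum entropy basis. Every $w\in V$ lies in the span of the basis vectors with entropy at most $H(w)$. Otherwise, exchanging $w$ for a basis vector would lower the total entropy.

Suppose that a basis vector $v$ with $H(v)\le h^*$ involved two or more predictors. By Lemma 4, each of its components $X_jb_j$ would lie in the span of basis vectors with entropy smaller than $H(v)$. The same would then hold for $v$, contradicting linear independence.

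So every basis vector of entropy at most $h^*$ lies in some $W_k$. The span of these vectors contains $W_j$ whenever $a_j>\tau$. Since $X$ has full column rank, the ones that lie in $W_j$ span it. ∎

### A.5 Proof of Proposition 5

The basis depends only on $X$. The bound $P(\chi_d^2\ge2d+3x)\le e^{-x}$ and a union bound show that, with probability $1-O(p^{-5})$,
$$\|P_m\varepsilon\|^2\le\sigma^2(4|m|+16)\log p\qquad\text{for all }m.$$
With probability $1-O(p^{-5})$ we also have $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$ and the conclusion of Proposition 4. The latter gives a set $m_0$ with $P_{m_0}\mu=\mu$ and $|m_0|\le L|S|$.

Write $\Delta=\hat\mu_{\rm ent}-\mu$. Comparing $\hat m$ with $m_0$ in (3), and using $2\varepsilon'\Delta\le\|\Delta\|^2/2+2\|P_{\hat m\cup m_0}\varepsilon\|^2$, we obtain
$$\tfrac12\|\Delta\|^2\le2\|P_{\hat m\cup m_0}\varepsilon\|^2+16\hat\sigma^2(|m_0|-|\hat m|)\log p\le C\sigma^2(1+|S|)\log p .$$
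Comparison with the full basis shows that $\|\Delta\|^2\le C\|\varepsilon\|^2\log p$ always. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(\sigma^2)$. ∎
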